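# Identification of the phase permeabilities of a random composite from classical flux tests: the number of specimens and the sensitivity to noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a porous composite in dimension $d\ge2$, made of $q\ge2$ isotropic phases whose permeabilities are unknown but lie between known positive bounds. There are $L$ independent cubic specimens of side $n$ with known interfaces. Each provides one number, the total flux in the classical permeameter test. We assume that the microstructure is a stationary, finite range function of independent variables, that each phase fills any given bounded region with positive probability, and that the homogenized matrix is diagonal. We prove that for large $n$, with probability close to one, $q+1$ specimens determine a given vector of permeabilities and $2q$ specimens determine all vectors simultaneously. Neither number can be lowered, and the Lipschitz stability constant has the exact order $n^{d/2}$. For $L\ge2q$ and independent Gaussian noise of size $\sigma$, unregularized least squares attains the minimax rate $\min\{1,\sigma n^{d/2}L^{-1/2}\}$. The proofs rest on an exact description of the support of the limiting flux fluctuation, viewed as a random function of the permeabilities.

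*Keywords:* identification of conductivity coefficients, flux measurements, stochastic homogenization, Lipschitz stability
*2020 MSC:* 35R30, 35B27, 60F17, 62F12

## 1. Introduction

Tomography shows where the components of a geocomposite are located, but it does not give their permeabilities. These have to be inferred from flow experiments. The simplest is the classical test, in which a pressure difference is applied to two opposite faces of a specimen, the other faces are sealed, and the discharge is recorded. Haslinger, Blaheta and Mäkinen [12] point out two shortcomings of this test:

- Specimens of the same material give different results unless they are large compared with the heterogeneities.
- The test gives an effective permeability and not the permeabilities of the components.

They therefore use several arrangements of inflow and outflow segments and fit $q$ permeabilities on a known partition by least squares. They prove existence of minimizers and convergence of discretizations, note that at least $q$ independent readings are needed, and report a high sensitivity to noise. This leaves two questions: how many readings suffice, and how large is the sensitivity?

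For a finely mixed material, homogenization seems to give a discouraging answer. If $n$ is the size of the specimen in units of the microstructure, the result of the classical test tends to a single number $\kappa(k)$ as $n\to\infty$. This number cannot determine $k=(k_1,\dots,k_q)$.

We show that the first shortcoming remedies the second. If the interfaces in every specimen are known, the scatter between specimens determines all components. We work with $k$ in a fixed box of arbitrary contrast and with the random media described by (A1)–(A3) in Section 2: finite range dependence, possible occurrence of large pure regions of each phase, and a diagonal homogenized matrix. For large $n$ we prove the following.

- With probability close to one, $q+1$ specimens, each tested once, distinguish a given $k$ from all other admissible vectors, and $2q$ specimens distinguish all pairs. The stability constant has the exact order $n^{d/2}$, whose exponent does not depend on $q$ (Theorem 6.1).
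- With one specimen fewer, the respective uniqueness statement fails with a probability bounded away from zero (Theorem 6.2; in the first case $k$ is any interior point of the box).
- For $L\ge2q$ specimens and independent centered noise of size $\sigma$, least squares has error $O(\sigma n^{d/2}L^{-1/2})$ in probability. For Gaussian noise no method has a better rate, up to the trivial bound of order one. If a fraction $\tau$ of the variables describing the microstructure is wrong, in the sense of random resampling, the additional error is only $O(\sqrt\tau)$, uniformly in $n$ (Theorems 7.1 and 7.2).

Let us compare this with earlier work. Lipschitz stability on a known partition, from a Dirichlet-to-Neumann map, is due to Alessandrini and Vessella [2]. Its constant can grow exponentially with a power of the number of unknown values [15]. For analytic families of experiments, the generic counts $q+1$ and $2q+1$ go back to Sontag (see [17] and the discussion in [1]). They were carried over to the Calderón problem in [1], and Lipschitz stability from random measurements is obtained in [13]. In these results the measurements are randomized and the model class is fixed, so the dependence on a small microstructural scale is not described. Here the experiment is fixed and the randomness, which may be discrete, comes from the material.

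Inverse homogenization recovers structural information from effective data [8]. Closest in spirit are [14] and [19], which use the statistics of bulk measurements to infer the probability law of a microstructure. We use the individual realizations, and this allows a number of specimens that depends on $q$ only.

Central limit theorems for effective conductances are known in several settings [3, 6, 10, 16], and a lower bound for the variance is given in [20]. We need a version for mixed boundary conditions which is joint in $k$, and we derive it from the convergence rate of Armstrong and Smart [4]. The main difficulty lies elsewhere: positivity of each variance does not show that the fluctuations *separate* different vectors $k$. We prove separation by correlating the flux with the number of occurrences of a long laminated pattern. This shows that, in the uniform norm, the limiting field has the largest support allowed by scaling and by its vanishing for a homogeneous material (Theorem 5.1).

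Section 2 states the problem, and Section 3 collects properties of the state equation. Section 4 constructs the limit of the fluctuations and Section 5 proves its nondegeneracy. The identification results follow in Sections 6 and 7. A regularity estimate is proved in Appendix A.

## 2. Formulation of the problem

Let $d,q\ge2$, $\mathbb R_+=(0,\infty)$, $\mathbf 1=(1,\dots,1)\in\mathbb R^q$, and $Q_z=z+[0,1)^d$ for $z\in\mathbb Z^d$. Let $\omega=(\omega_z)_{z\in\mathbb Z^d}$ be independent, identically distributed variables with values in a standard Borel space. The phase at $x\in\mathbb R^d$ is a jointly measurable function $\Phi(x,\omega)\in\{1,\dots,q\}$. For $k\in\mathbb R_+^q$ the permeability is
$$a(x)=k_{\Phi(x,\omega)}.$$
The following assumptions hold throughout the paper.

**(A1)** $\Phi(x+z,\omega)=\Phi(x,(\omega_{y+z})_y)$ for $z\in\mathbb Z^d$. There is an integer $\rho\ge1$ such that, for $x\in Q_z$, $\Phi(x,\omega)$ depends only on the $\omega_y$ with $|y-z|_\infty\le\rho$.

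**(A2)** For every phase $i$ and every bounded box, the event that $\Phi=i$ a.e. in this box has positive probability.

**(A3)** For every $k\in\mathbb R^q_+$ the homogenized matrix $A(k)$ of $a$ is diagonal. We put $\kappa(k)=A_{11}(k)$.

Condition (A3) holds if the law of $\Phi$ is invariant under coordinate reflections. One example satisfying all three conditions is the random checkerboard with positive phase probabilities. Another is a matrix containing $q-1$ independent Poisson families of balls of fixed radii, with a priority rule for overlaps. No regularity of the interfaces is required.

Let $\Omega_n=(0,n)^d$, $n\in\mathbb N$, and
$$V_n=\{v\in H^1(\Omega_n)\mid v=0\text{ on the faces }x_1=0,\ x_1=n\}.$$
The classical test is described by the problem
$$\text{Find } u\in x_1+V_n\ \text{ such that }\ \int_{\Omega_n}a\nabla u\cdot\nabla v\,dx=0\quad\forall v\in V_n. \tag{$\mathcal P(k)$}$$
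As in [12], we express the flux by Green's formula. The flux per unit area of the face $x_1=n$ is
$$K_n(k,\omega)=n^{-d}\mathcal E(a),\qquad \mathcal E(a)=\int_{\Omega_n}a\,\partial_1u\,dx=\int_{\Omega_n}a\nabla u\cdot\nabla u\,dx.$$

The specimens are known, independent copies $\omega^1,\dots,\omega^L$ of $\omega$, and we write $K_n^\ell(k)=K_n(k,\omega^\ell)$. Given $0<k_{\min}<k_{\max}$ and readings $c_1,\dots,c_L$, set
$$\mathcal U_{ad}=[k_{\min},k_{\max}]^q,\qquad J(k)=\tfrac12\sum_{\ell=1}^L\big(K_n^\ell(k)-c_\ell\big)^2.$$
The identification problem reads
$$\text{Find }\hat k\in\mathcal U_{ad}\ \text{ such that }\ J(\hat k)\le J(k)\quad\forall k\in\mathcal U_{ad}. \tag{$\mathbb P$}$$
It has a solution because $J$ is continuous.

## 3. Basic properties of the state problem

In Sections 3–5, $U=[\alpha,\alpha']^q$ is an arbitrary box with $0<\alpha<\alpha'$. Constants may depend on $U$ and on the random medium, but not on $n$ or on $k\in U$. We write $(f)_W$ for the mean value of $f$ over a set $W$.

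The function $K_n$ is homogeneous of degree one in $k$, and $K_n(\mathbf 1)=1$. The energy $\mathcal E(a)$ is the minimum of $\int a|\nabla v|^2$ over $x_1+V_n$, and $\int|\nabla v|^2\ge n^d$ on this set. Hence
$$K_n(k')\ge K_n(k)+\min_i(k_i'-k_i)\qquad\text{if }k'\ge k. \tag{3.1}$$

By the Lax–Milgram lemma, $u$ and $K_n$ extend holomorphically to
$$\mathcal D=\{k\in\mathbb C^q\mid \operatorname{Re}k_i>0,\ i=1,\dots,q\}.$$
On compact subsets of $\mathcal D$, both $|K_n|$ and $n^{-d}\int|\nabla u|^2$ are bounded uniformly in $n$ and $\omega$. For two such coefficients $a,b$ with solutions $u^a,u^b$, testing with $u^b-u^a$ and with its conjugate gives
$$\mathcal E(b)-\mathcal E(a)=\int_{\Omega_n}(b-a)\nabla u^a\cdot\nabla u^b,\qquad \|\nabla(u^b-u^a)\|_{L^2(\Omega_n)}\le C\|\nabla u^a\|_{L^2(\{a\ne b\})}. \tag{3.2}$$
The dot product is bilinear.

Now let $k\in U$ and $A=A(k)$. For a cube $T$ define
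$$\nu(T,p)=\min_{v\in p\cdot x+H_0^1(T)}\big(\tfrac12a|\nabla v|^2\big)_T,\qquad \nu^*(T,\xi)=\max_{w\in H^1(T)}\big(\xi\cdot\nabla w-\tfrac12a|\nabla w|^2\big)_T.$$
We use one result from quantitative homogenization ([4, Theorem 3.1]; see also [3, Chapter 2]):

*For a $\mathbb Z^d$-stationary coefficient with values in $[\alpha,\alpha']$ and finite range of dependence, there are $C$ and $\gamma\in(0,1]$, depending only on $d,\alpha,\alpha'$ and the range, such that*
$$\big|\mathbb E\nu(T,p)-\tfrac12p\cdot Ap\big|+\big|\mathbb E\nu^*(T,\xi)-\tfrac12\xi\cdot A^{-1}\xi\big|\le C(|p|^2+|\xi|^2)\,m^{-\gamma} \tag{3.3}$$
*for $T=(0,m)^d$, where $m$ is a power of $3$.*

The references use centered cubes and unit range. A translation and a dilation give the form above.

A *tile* is an integer translate of $(0,m)^d$, with $m$ a power of $3$. On a tile $T$, let $\psi_j=\nabla v$ for the minimizer in $\nu(T,e_j)$, and $g_j=a\nabla w$ for the maximizer in $\nu^*(T,Ae_j)$. Then
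$$\psi_j-e_j\in\nabla H_0^1(T),\qquad \int_T(g_j-Ae_j)\cdot\nabla\zeta=0\quad\forall\zeta\in H^1(T). \tag{3.4}$$
These fields have means $e_j$ and $Ae_j$, and their mean squares are at most $C$. By (3.4),
$$\tfrac12\big(a^{-1}|a\psi_j-g_j|^2\big)_T=\nu(T,e_j)+\nu^*(T,Ae_j)-e_j\cdot Ae_j.$$
Thus the defect $D=\sum_j|a\psi_j-g_j|^2$ satisfies
$$(D)_T\le C,\qquad \mathbb E(D)_T\le Cm^{-\gamma}. \tag{3.5}$$

For a family of disjoint tiles we define these fields tile by tile, and put $\psi_j=e_j$, $g_j=Ae_j$ elsewhere. We abbreviate $\psi=\psi_1$ and $g=g_1$.

**Lemma 3.1.** *Suppose that disjoint tiles of side $m$ in $\Omega_n$ leave a volume fraction $s$ uncovered. Then*
$$n^{-d}\,\mathbb E\int_{\Omega_n}\big(|\nabla u-\psi|^2+|a\nabla u-g|^2\big)\le C(m^{-\gamma}+s). \tag{3.6}$$
*Moreover, $\kappa$ extends holomorphically to $\mathcal D$ and $\mathbb EK_n\to\kappa$ locally uniformly there. On $\mathbb R_+^q$, $\kappa$ is homogeneous of degree one and $\nabla\kappa\cdot\mathbf 1\ge1$.*

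*Proof.* By (A3), $Ae_1=\kappa e_1$. Since $\int\partial_1v=0$ for $v\in V_n$, (3.4) shows that $g$ is orthogonal to $\nabla V_n$. So is $a\nabla u$, while $\nabla u-\psi\in\nabla V_n$. Therefore
$$\int a|\nabla u-\psi|^2=\int(g-a\psi)\cdot(\nabla u-\psi),$$
and (3.5) gives (3.6).

Also $\int g\cdot\nabla u=\kappa n^d$, so
$$K_n-\kappa=n^{-d}\int(a\nabla u-g)\cdot\nabla u.$$
Choosing tilings with $m\to\infty$ and $s\to0$, we obtain $\mathbb EK_n\to\kappa$ on $\mathbb R_+^q$. The remaining statements follow from Vitali's theorem, the homogeneity of $K_n$ and (3.1). □

We denote by $\mathcal T_{n,m}$ the family of tiles $(m+2\rho)z+(0,m)^d$, $z\in\mathbb Z^d$, contained in $\Omega_n$. By (A1), the coefficients on different tiles depend on disjoint sets of variables. The uncovered fraction is at most $C(1/m+m/n)$.

The next lemma is proved in Appendix A.

**Lemma 3.2.** *For every $\varepsilon>0$ and $p<\infty$ there is $C$ such that, for all $n$ and $k\in U$,*
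$$\operatorname{Prob}\Big(\max_z\int_{Q_z\cap\Omega_n}|\nabla u|^2>Cn^\varepsilon\Big)\le Cn^{-p}.$$

## 4. Convergence analysis of the fluctuations

Put
$$Y_n(k)=n^{d/2}\big(K_n(k)-\mathbb EK_n(k)\big).$$
For a function $X$ of finitely many $\omega_z$, let $X^{(z)}$ be its value after $\omega_z$ is replaced by an independent copy, and set
$$I(X)=\tfrac12\sum_z\mathbb E|X-X^{(z)}|^2.$$
The Efron–Stein inequality [9] states that $\operatorname{Var}X\le I(X)$; for inequalities of this type in homogenization see [11]. The quantity $I^{1/2}$ is a seminorm, and $I$ is additive on sums of functions of disjoint sets of variables.

Call a power $m$ of $3$ *admissible* for $n$ if $n^{1/5}\le m\le n^{1/3}$. For $T\in\mathcal T_{n,m}$, let $u_T$, $\mathcal E_T$ and $Y_T$ be the solution, the energy and the normalized fluctuation of the classical test in $T$. The $Y_T$ are independent copies of $Y_m$. Define
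$$Y_{n,m}=(m/n)^{d/2}\sum_{T\in\mathcal T_{n,m}}Y_T.$$

**Lemma 4.1.** *Let $\beta=\gamma/40$. For $k\in U$, admissible $m$ and every $\varepsilon>0$,*
$$I(Y_n-Y_{n,m})\le Cn^{-4\beta},\qquad I(Y_n)\le C_\varepsilon n^\varepsilon.$$

*Proof.* Let $P=\sum_T1_T\nabla u_T$. Apply (3.6) in $\Omega_n$, and in each $T$ tiled by itself. This gives
$$\mathbb E\int_{\Omega_n}|\nabla u-P|^2\le Cn^{d-\gamma/5}. \tag{4.1}$$

Up to an additive constant, $n^{d/2}(Y_n-Y_{n,m})$ equals $X=\mathcal E-\sum_T\mathcal E_T$. Resampling $\omega_z$ changes the coefficient only in
$$N_z=\Omega_n\cap\bigcup_{|y-z|_\infty\le\rho}Q_y.$$
Denote resampled quantities by a prime. By (3.2),
$$X'-X=\int_{N_z}(a'-a)\big[(\nabla u-P)\cdot\nabla u'+P\cdot(\nabla u'-P')\big].$$
Lemma 3.2 applies both in $\Omega_n$ and in the tiles, whose side is at least $n^{1/5}$. Hence $\int_{N_z}(|\nabla u'|^2+|P|^2)\le Cn^\varepsilon$ outside an event of probability $Cn^{-3d}$. On that event we use $|X'-X|\le Cn^d$.

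The primed and unprimed fields have the same law, only $O(n^d)$ indices $z$ matter, and the sets $N_z$ have bounded overlap. Therefore
$$I(X)\le Cn^\varepsilon\,\mathbb E\int_{\Omega_n}|\nabla u-P|^2+C.$$
With $\varepsilon=\gamma/10$, (4.1) gives the first estimate. The same calculation for $X=\mathcal E$ and $P=0$ gives the second. □

**Theorem 4.1.** *There is a complex neighbourhood $\mathcal O$ of $U$ such that*
$$\sup_n\Big(\sup_{k\in\mathcal O}\mathbb E|Y_n(k)|^2+\mathbb E\|Y_n\|_{C^3(U)}^2+\sup_{k\in U}I(Y_n(k))\Big)<\infty. \tag{4.2}$$
*The fields $Y_n$ converge in law in $C^2(U)$ to a centered Gaussian field $G$. Their covariance functions converge to that of $G$ on $U\times U$, together with all derivatives.*

*Proof.* The function $R_n(k,k')=\mathbb E[Y_n(k)Y_n(k')]$ is holomorphic on $\mathcal D\times\mathcal D$ and is $O(n^d)$ on compact subsets. The covariance of $Y_{n,m}$ is $(1-s)R_m$, where $0\le s\le Cn^{-1/5}$ is the uncovered fraction.

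Apply Lemma 4.1, with $\varepsilon=\beta$, on a box $U'$ containing $U$ in its interior. It gives $|R_n-R_m|\le Cn^{-\beta}$ on $U'\times U'$. If $n$ is large and $n\le n'\le2n$, some $m$ is admissible for both $n$ and $n'$. Thus
$$|R_n-R_{n'}|\le Cn^{-\beta}\qquad\text{on }U'\times U'.$$

We extend this estimate to complex arguments. Suppose that a holomorphic function is bounded by $M$ in a disc of radius $r$ with real center, and by $\epsilon\le M$ on the real diameter. The two-constants theorem, applied in each half-disc, bounds it by $M(\epsilon/M)^t$ in the concentric disc of radius $r'$, where $t\to1$ as $r'/r\to0$. Applying this in the $2q$ variables successively, we obtain the bound $Cn^{d-(d+\beta)t^{2q}}$ for $|R_n-R_{n'}|$ in polydiscs of radius $r'$ centered in $U\times U$. For small $r'$ we conclude that
$$|R_n-R_{n'}|\le Cn^{-\beta/2}\qquad\text{on }\mathcal O\times\mathcal O,$$
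where $\mathcal O$ is the union of the polydiscs of radius $r'$ centered in $U$.

Summation over dyadic scales shows that $R_n$ converges uniformly on $\mathcal O\times\mathcal O$. Since $\mathbb E|Y_n(k)|^2=R_n(k,\bar k)$, the first term in (4.2) is bounded. So is the second, because holomorphic functions satisfy
$$\|f\|_{C^3(U)}^2\le C\int_{\mathcal O}|f|^2. \tag{4.3}$$
For the third term, iterate the inequality $I(Y_n)^{1/2}\le I(Y_m)^{1/2}+Cn^{-2\beta}$, in which $m\le n^{1/3}$, until a bounded scale is reached. The errors have a bounded sum.

By (4.2), the laws of $Y_n$ are tight in $C^2(U)$. Choose an admissible $m=m(n)$. At each $k\in U$, $Y_n-Y_{n,m}\to0$ in $L^2$. The summands of $Y_{n,m}$ are independent, centered and bounded by $Cm^dn^{-d/2}\le Cn^{-d/6}$, and the covariance of $Y_{n,m}$ tends to $\lim R_n$. Lindeberg's theorem therefore identifies all finite-dimensional limits. □

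## 5. Nondegeneracy of the limit field

For $\lambda\in\mathbb R_+^q$ put
$$H_\lambda(k)=\Big(\sum_{i=1}^q\frac{\lambda_i}{k_i}\Big)^{-1}.$$
If $\sum_i\lambda_i=1$, this is the permeability across a laminate with volume fractions $\lambda_i$. The next lemma extracts $H_\lambda-\kappa$ from the fluctuations by a linear operation which is the same for all $k$.

**Lemma 5.1.** *Let $\lambda\in\mathbb R_+^q$ and $\sum_i\lambda_i=1$. For large powers $m$ of $9$ and $n\ge2m^2$ there are random variables $Z_{m,n}$, not depending on $k$, such that $\sup_n\mathbb EZ_{m,n}^2<\infty$ for each $m$, and*
$$\lim_{m\to\infty}\limsup_{n\to\infty}\big\|\mathbb E[Y_nZ_{m,n}]-(H_\lambda-\kappa)\big\|_{C^1(U)}=0. \tag{5.1}$$

*Proof.* **Step 1: the pattern.** The bar $S_0=(0,m^2)\times(0,m)^{d-1}$ is a chain of $m$ tiles. Divide its length into periods of length $r=\sqrt m$, and each period into intervals of lengths $\lambda_1r,\dots,\lambda_qr$. Assign the phases $1,\dots,q$ to the resulting slabs.

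Shorten every slab by $\rho+1$ at both ends in the $x_1$ direction, and let $\mathcal A_0$ be the event that every shortened slab is filled with its phase. Different shortened slabs depend on disjoint sets of variables. Hence (A2) gives $\pi_m=\operatorname{Prob}(\mathcal A_0)>0$.

Let $S_z$ and $\mathcal A_z$ be the translates by $z\in\mathbb Z^d$. Below, $z$ runs over the $N\ge2^{-d}n^d$ indices for which $S_z\subset\Omega_n$. Define
$$Z_{m,n}=\frac{n^{d/2}}{N|S_0|}\sum_z\Big(\frac{1_{\mathcal A_z}}{\pi_m}-1\Big).$$
For fixed $m$ the summands are bounded, centered and of finite range of dependence. Thus $\mathbb EZ_{m,n}^2\le C(m)$.

The event $\mathcal A_z$ depends only on the $\omega_y$ whose index is within distance $\rho$ of the index of a cell of $S_z$. Replace these variables by an independent sample from their conditional law given $\mathcal A_z$, and call the resulting coefficient $b_z$. It has the law of $a$ conditioned on $\mathcal A_z$. It equals $a$ outside $S_z^+$, the $2\rho$-neighbourhood of $S_z$ in the maximum norm. With the notation
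$$\langle X\rangle=\frac1{N|S_0|}\sum_z\mathbb EX_z$$
we have
$$M_{m,n}(k):=\mathbb E[Y_n(k)Z_{m,n}]=\langle\mathcal E(b)-\mathcal E(a)\rangle. \tag{5.2}$$
From now on we omit the index $z$, and all integrals are restricted to $\Omega_n$.

If $W$ is a finite union of unit cells, then $\sum_z\int_{z+W}|\nabla u|^2\le C|W|n^d$. Consequently
$$\Big\langle\int_{S^+}|\nabla u|^2\Big\rangle\le C,\qquad \Big\langle\int_{S^+\setminus S}|\nabla u|^2\Big\rangle\le\frac Cm. \tag{5.3}$$
This also holds for complex $k$. By (3.2), the holomorphic functions $M_{m,n}$ are therefore bounded on compact subsets of $\mathcal D$, uniformly in $m$ and $n$. By Montel's theorem it suffices to prove (5.1) in the norm of $C(U)$.

**Step 2: a trial pressure.** Let $k\in U$ and $H=H_\lambda(k)$. We write $o(1)$ for terms that vanish, uniformly in $k$, when first $n\to\infty$ and then $m\to\infty$.

Let $\psi,g$ be the fields (3.4) of the original coefficient $a$ on the $m$ tiles of $S$. All tiles of side $m$ in $\Omega_n$ can be arranged in $m^d$ families of disjoint tiles, each leaving a fraction at most $Cm/n$ uncovered. Each tile belongs to at most $m$ bars, and $|S|=m^{d+1}$. Summing (3.6) over these families gives
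$$\Big\langle\int_S\big(|\nabla u-\psi|^2+|a\nabla u-g|^2\big)\Big\rangle\le C\Big(m^{-\gamma}+\frac mn\Big)=o(1). \tag{5.4}$$

Let $b^0(x_1)$ be the coefficient of the unshortened laminate in $S$. Let $\phi(x_1)$ be the primitive of $H/b^0-1$ that vanishes at the left end of $S$. It is $r$-periodic, so $|\phi|\le Cr$. On $S$ put
$$\chi=\min\{1,r^{-1}\operatorname{dist}(\cdot,\partial S)\},\qquad \tilde\psi=e_1+\nabla(\chi\phi).$$
Then $|\tilde\psi|\le C$, and $b\tilde\psi=He_1$ outside a subset of $S$ of measure at most $C|S|(r/m+1/r)$. Hence
$$\int_S|b\tilde\psi-He_1|^2\le C|S|m^{-1/2}. \tag{5.5}$$

Since $\tilde\psi-\psi\in\nabla H_0^1(S)$, there is $w\in x_1+V_n$ with $\nabla w=\nabla u+1_S(\tilde\psi-\psi)$. We have
$$b\nabla w=a\nabla u+1_S(He_1-g)+f,$$
where
$$f=\begin{cases}b(\nabla u-\psi)+(b\tilde\psi-He_1)-(a\nabla u-g)&\text{in }S,\\ (b-a)\nabla u&\text{outside }S.\end{cases}$$
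By (5.3)–(5.5), $\langle\|f\|_{L^2}^2\rangle=o(1)$. By (3.4),
$$\int b\nabla w\cdot\nabla v=(H-\kappa)\int_S\partial_1v+\int f\cdot\nabla v\qquad\forall v\in V_n. \tag{5.6}$$

**Step 3: the trial pressure is almost optimal.** We claim that
$$\Big|\int_S\partial_1v\Big|\le Cm^{d/2}\log m\,\|\nabla v\|_{L^2(\Omega_n)}. \tag{5.7}$$
The integral equals $m^{d-1}$ times the difference of the means of $v$ over the two end faces of $S$. The bar lies in a cube of side $m^2$ contained in $\Omega_n$. Join each end tile to this cube by an increasing chain of $O(\log m)$ cubes with consecutive side ratio $3$. By the trace and Poincaré inequalities, the means over an end face and its tile differ by at most $Cm^{1-d/2}\|\nabla v\|_{L^2}$. The same bound holds for consecutive cubes, since $d\ge2$. This proves (5.7).

Take $v=w-u^b$ in (5.6). Then (5.7) gives
$$0\le\int b|\nabla w|^2-\mathcal E(b)=\int b|\nabla v|^2\le C\Big(|S|\frac{\log^2m}{m}+\|f\|_{L^2}^2\Big). \tag{5.8}$$

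**Step 4: the energy.** By (5.2), (5.3) and (5.8),
$$M_{m,n}(k)=\Big\langle\int_S\big(b\nabla w\cdot\nabla w-a\nabla u\cdot\nabla u\big)\Big\rangle+o(1).$$
By (5.4), (5.5) and the Cauchy–Schwarz inequality, we may replace $b\nabla w,\nabla w,a\nabla u,\nabla u$ by $He_1,\tilde\psi,g,\psi$, respectively, with an error $o(1)$. Finally,
$$\int_SHe_1\cdot\tilde\psi=H|S|,\qquad \int_Sg\cdot\psi=\kappa|S|.$$
Thus $M_{m,n}=H-\kappa+o(1)$. □

Let $\mathcal H$ be the closed subspace of those $f\in C(U)$ which vanish on multiples of $\mathbf 1$ and satisfy $f(tk)=tf(k)$ whenever $k,tk\in U$. Every $Y_n$ belongs to $\mathcal H$. The main result of this section says that the limit is subject to no other restriction in $C(U)$.

**Theorem 5.1.** *Assume (A1)–(A3).*

(i) *Let $\Lambda$ be a continuous linear functional on $C^1(U)$ with $\Lambda(G)=0$ almost surely. Then $\Lambda(H_\lambda)=\Lambda(\kappa)$ whenever $\sum_i\lambda_i=1$. Moreover, $\Lambda(k_i)=\Lambda(\kappa)$ for every coordinate function $k_i$.*

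(ii) *The support of the law of $G$ in $C(U)$ is $\mathcal H$.*

*Proof.* (i) Convergence of the covariances with their derivatives gives $\mathbb E\Lambda(Y_n)^2\to\mathbb E\Lambda(G)^2=0$. For fixed $m$ it follows that
$$\Lambda\big(\mathbb E[Y_nZ_{m,n}]\big)=\mathbb E[\Lambda(Y_n)Z_{m,n}]\to0.$$
By (5.1), $\Lambda(H_\lambda-\kappa)=0$. As $\lambda$ tends to the $i$-th unit vector, $H_\lambda\to k_i$ in $C^1(U)$.

(ii) The support is contained in $\mathcal H$. The support of a centered Gaussian measure on a separable Banach space is the intersection of the kernels of all continuous linear functionals that vanish almost surely [7, Section 3.6]. So let $\Lambda$ be a signed measure on $U$ with $\Lambda(G)=0$ almost surely. We must show that it annihilates $\mathcal H$.

By (i), the measure
$$\Lambda'=\Lambda-\alpha^{-1}\Lambda(\kappa)\,\delta_{\alpha\mathbf 1}$$
annihilates $H_\lambda$ when $\sum_i\lambda_i=1$, and by scaling for all $\lambda\in\mathbb R_+^q$. Put $y_i=1/k_i$ and $s=y/\sum_iy_i$. Differentiation with respect to $\lambda$ at $\lambda=\mathbf 1$ shows that $\Lambda'$ annihilates $p(s)/\sum_iy_i$ for every polynomial $p$.

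Every $f\in\mathcal H$ has the form $\varphi(s)/\sum_iy_i$, with $\varphi$ continuous on the compact set $s(U)$. The Weierstrass theorem gives $\Lambda'(f)=0$. Since $f(\alpha\mathbf 1)=0$, also $\Lambda(f)=0$. □

## 6. Number of specimens and stability

From now on, $U$ contains both $\mathcal U_{ad}$ and $[k_{\min}/k_{\max},k_{\max}/k_{\min}]^q$. An invertible linear transformation of the exact data gives
$$F_n=\big(K_n^1,\ n^{d/2}(K_n^2-K_n^1),\ \dots,\ n^{d/2}(K_n^L-K_n^1)\big).$$
The expectation $\mathbb EK_n$ cancels in the differences, so no estimate of $\mathbb EK_n-\kappa$ on the scale $n^{-d/2}$ is needed. By Lemma 3.1 and Theorem 4.1,
$$F_n\to F=(\kappa,\ G^2-G^1,\ \dots,\ G^L-G^1)\qquad\text{in law in }C^2(U;\mathbb R^L), \tag{6.1}$$
where the $G^\ell$ are independent copies of $G$.

**Theorem 6.1.** *Assume (A1)–(A3) and let $\delta\in(0,1)$.*

(i) *Let $L\ge q+1$ and $k^*\in\mathcal U_{ad}$. There are $C,n_0$ such that for each $n\ge n_0$, with probability at least $1-\delta$,*
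$$C^{-1}|k-k^*|\le|F_n(k)-F_n(k^*)|\le C|k-k^*|\qquad\forall k\in\mathcal U_{ad}. \tag{6.2}$$

(ii) *Let $L\ge2q$. There are $C,n_0$ such that for each $n\ge n_0$, with probability at least $1-\delta$, (6.2) holds simultaneously for all $k^*\in\mathcal U_{ad}$.*

*In particular, on these events,*
$$|k-k^*|\le C'n^{d/2}\max_\ell|K_n^\ell(k)-K_n^\ell(k^*)|, \tag{6.3}$$
*with $C'$ independent of $n$.*

*Proof.* For $\theta=(k,h,t)$ define the divided difference
$$f[\theta]=\int_0^1\nabla f(k+sth)\cdot h\,ds,$$
componentwise if $f$ is vector valued. For $t\ne0$ it equals $(f(k+th)-f(k))/t$.

Let $\Theta$ be the compact set of triples with $|h|=1$, $t\ge0$ and $k,k+th\in U$, subject to $k=k^*$ in case (i) and to $k_1=1$ in case (ii). The equality constraints define a smooth manifold of dimension $q$ or $2q-1$, respectively. In both cases the dimension is at most $L-1$. We prove that
$$\min_{\theta\in\Theta}|F[\theta]|>0\qquad\text{almost surely}. \tag{6.4}$$

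A zero must belong to $\Theta_0=\{\theta\in\Theta\mid\kappa[\theta]=0\}$. We first estimate the size of this set. Regard $\kappa[k,h,t]$ as a smooth function of $h\in\mathbb R^q\setminus\{0\}$ and $t\in\mathbb R$, wherever it is defined. Its derivative with respect to $h$ in the direction $\mathbf 1$ is $\nabla\kappa(k+th)\cdot\mathbf 1\ge1$. Since
$$\kappa[k,sh,t/s]=s\,\kappa[k,h,t],$$
at a zero its derivative in the direction $(h,-t)$ vanishes. This direction is transversal to $\{|h|=1\}$, so the restriction to $\{|h|=1\}$ still has a nonzero differential. Thus $\Theta_0$ is a compact subset of a smooth manifold of dimension at most $L-2$. For $\varepsilon\in(0,1)$ it contains an $\varepsilon$-net with at most $C\varepsilon^{-(L-2)}$ points.

Next, $\operatorname{Var}G[\theta]>0$ for $\theta\in\Theta_0$. Otherwise Theorem 5.1(i), applied to $\Lambda(f)=f[\theta]$, would give $h_i=\kappa[\theta]=0$ for all $i$. By continuity and compactness the variance has a positive lower bound on $\Theta_0$.

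We conclude by the standard covering argument for zeros of Gaussian fields. On the event $\max_\ell\|G^\ell\|_{C^2(U)}\le R$, the functions $G^\ell[\theta]$ are $CR$-Lipschitz in $\theta$. A zero of $F[\cdot]$ then forces
$$|G^\ell[\theta']-G^1[\theta']|\le CR\varepsilon,\qquad \ell=2,\dots,L,$$
at some net point $\theta'$. Conditioning on $G^1$ shows that, for a fixed $\theta'$, these inequalities have probability at most $(CR\varepsilon)^{L-1}$. The sum over the net is at most $CR^{L-1}\varepsilon$. Letting $\varepsilon\to0$ and then $R\to\infty$ proves (6.4).

Consequently, for large $C$ the open set
$$\Big\{f\in C^2(U;\mathbb R^L)\ \Big|\ C^{-1}<\min_\Theta|f[\theta]|,\ \ \max_\Theta|f[\theta]|<C\Big\}$$
contains $F$ with probability greater than $1-\delta$. By (6.1) and the portmanteau theorem, it contains $F_n$ with probability at least $1-\delta$ for large $n$. This proves (i). For (ii), divide $k$ and $k^*$ by $k_1^*$ and use the homogeneity of $F_n$. □

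**Remark 6.1.** The order $n^{d/2}$ in (6.3) is exact at every interior point $k^*$. By (3.1), the level set of $K_n^1$ through $k^*$ is a hypersurface. For $k$ on it, the upper bound in (6.2) shows that all readings differ by at most $Cn^{-d/2}|k-k^*|$.

We now show that both numbers of specimens are optimal.

**Theorem 6.2.** *Assume (A1)–(A3).*

(i) *Let $L\le q$ and let $k^*$ be an interior point of $\mathcal U_{ad}$. There is $c>0$ such that for all large $n$, with probability at least $c$, some $k\in\mathcal U_{ad}$ with $|k-k^*|\ge c$ satisfies $K_n^\ell(k)=K_n^\ell(k^*)$ for all $\ell$.*

(ii) *Let $L\le2q-1$. There is $c>0$ such that for all large $n$, with probability at least $c$, two points of $\mathcal U_{ad}$ at distance at least $c$ give identical readings on all specimens.*

*Proof.* It suffices to treat $L=q$ and $L=2q-1$. Let $f^0=(\kappa,f_2,\dots,f_L)$ with $f_\ell\in\mathcal H$. By Theorem 5.1(ii) and independence, with positive probability $G^1$ is uniformly close to zero and each $G^\ell$, $\ell\ge2$, is uniformly close to $f_\ell$. Hence (6.1) gives
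$$\liminf_{n\to\infty}\operatorname{Prob}\big(\|F_n-f^0\|_{C(U)}<\varepsilon\big)>0\qquad\forall\varepsilon>0. \tag{6.5}$$

Fix an interior point $k^*$. The level set of $\kappa$ through $k^*$ is a hypersurface which meets each ray from the origin at most once. Choose two further points $p,p'$ on it, interior to $\mathcal U_{ad}$ and not multiples of $\mathbf 1$. Define
$$f^p(k)=\chi(k/|k|)\,\Pi k.$$
Here $\Pi:\mathbb R^q\to\mathbb R^{q-1}$ is linear with kernel $\mathbb Rp$. The smooth function $\chi$ equals one near $p/|p|$ and vanishes near the directions of $\mathbf 1$, $k^*$ and $p'$. Define $f^{p'}$ in the same way, with $p$ and $p'$ interchanged. All components of these maps belong to $\mathcal H$.

(i) Take $f^0=(\kappa,f^p)$. The map $k\mapsto f^0(k)-f^0(k^*)$ vanishes at $p$. Its differential there is invertible, because $\ker\Pi=\mathbb Rp$ and $\nabla\kappa(p)\cdot p=\kappa(p)>0$. By the Brouwer degree, a zero persists in a small ball around $p$ under uniformly small continuous perturbations of $f^0$. Now apply (6.5).

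(ii) Take $f^0=(\kappa,f^p,f^{p'})$. The map
$$(k,k')\mapsto\big(f^0(k)-f^0(k'),\ k_1-p_1\big)\in\mathbb R^{2q}$$
vanishes at $(p,p')$. If $(h,h')$ is in the kernel of its differential, the components $f^p$ and $f^{p'}$ give $h\in\mathbb Rp$ and $h'\in\mathbb Rp'$. The last component gives $h=0$, and the first then gives $h'=0$. The differential is thus invertible, and we conclude as in (i). □

## 7. Noisy data

Let $k^*\in\mathcal U_{ad}$ be the true vector. We allow errors both in the readings and in the recorded interfaces.

The actual microstructure $\tilde\omega^\ell$ is obtained from the recorded one, $\omega^\ell$, by replacing each variable with an independent copy with probability $\tau\in[0,1]$. These choices are made independently. The readings are
$$c_\ell=K_n(k^*,\tilde\omega^\ell)+\eta_\ell. \tag{7.1}$$
The $\eta_\ell$ are independent of each other and of the microstructures, are centered, and have variance at most $\sigma^2$. Problem $(\mathbb P)$ is solved with the recorded microstructures.

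**Theorem 7.1.** *Assume (A1)–(A3) and (7.1), and let $\delta\in(0,1)$. There are $C,n_0$, independent of $k^*,L,\sigma,\tau$, such that for $n\ge n_0$ and $L\ge2q$, with probability at least $1-\delta$, every solution of $(\mathbb P)$ satisfies*
$$|\hat k-k^*|\le C\Big(\frac{\sigma n^{d/2}}{\sqrt L}+\sqrt\tau\Big).$$

*Proof.* Write $\Delta f=f(k)-f(k^*)$, and let $Y_n^\ell$ be the fluctuation of the $\ell$-th specimen. Put
$$e(k)=|\Delta\mathbb EK_n|+n^{-d/2}|k-k^*|,\qquad s(k)^2=\sum_{\ell=1}^L(\Delta K_n^\ell)^2.$$

Form $\lfloor L/(2q)\rfloor\ge L/(4q)$ disjoint groups of $2q$ specimens. Call a group good if it satisfies (6.3) for all pairs and its first member satisfies $\|Y_n^\ell\|_{C^1(U)}\le C$. By Theorem 6.1(ii) and (4.2), the constants can be chosen so that a group is good with probability at least $1-\delta/4$. In a good group, $e(k)\le C\max_\ell|\Delta K_n^\ell|$. By Markov's inequality, at least half of the groups are good with probability at least $1-\delta/2$. In that case
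$$\sqrt L\,e(k)\le Cs(k)\qquad\forall k\in\mathcal U_{ad}. \tag{7.2}$$

Let $\zeta_\ell=K_n(k^*,\tilde\omega^\ell)-K_n(k^*,\omega^\ell)$. Consider the orthogonal Hoeffding decomposition $X=\sum_BX_B$ of $X=Y_n(k^*)$, indexed by finite sets $B$ of variables [9]. One has $I(X)=\sum_B|B|\,\mathbb EX_B^2$ and
$$\mathbb E|X(\tilde\omega)-X(\omega)|^2=2\sum_B\big(1-(1-\tau)^{|B|}\big)\mathbb EX_B^2\le2\tau I(X).$$
By (4.2), $\mathbb E\zeta_\ell^2\le C\tau n^{-d}$.

The holomorphic function $W=\sum_\ell\eta_\ell Y_n^\ell$ satisfies $\mathbb E|W(k)|^2\le C\sigma^2L$ on $\mathcal O$. By (4.3) and Markov's inequality, with probability at least $1-\delta/2$,
$$\Big|\sum_\ell\eta_\ell\Big|+\|W\|_{C^1(U)}\le C\sigma\sqrt L,\qquad \sum_\ell\zeta_\ell^2\le CL\tau n^{-d}. \tag{7.3}$$

Suppose that (7.2) and (7.3) hold. Then, for every $k\in\mathcal U_{ad}$,
$$\Big|\sum_\ell\eta_\ell\Delta K_n^\ell\Big|=\Big|\Delta\mathbb EK_n\sum_\ell\eta_\ell+n^{-d/2}\Delta W\Big|\le C\sigma\sqrt L\,e(k)\le C\sigma s(k).$$
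At $k=\hat k$, the inequality $J(\hat k)\le J(k^*)$ gives
$$s(\hat k)^2\le2\sum_\ell(\eta_\ell+\zeta_\ell)\Delta K_n^\ell\le C\big(\sigma+\sqrt{L\tau}\,n^{-d/2}\big)s(\hat k).$$
Together with (7.2), this proves the assertion. □

**Remark 7.1.** With groups of $q+1$ specimens and Theorem 6.1(i), the same proof works for all $L\ge q+1$. The constants may then depend on $k^*$.

The dependence on the measurement noise cannot be improved by regularization or by any other method.

**Theorem 7.2.** *Assume (A1)–(A3). Let $\tau=0$ and $\eta_\ell\sim\mathcal N(0,\sigma^2)$ in (7.1), with $\sigma>0$. There is $c>0$ such that for all $n,L,\sigma$ and every measurable estimator $\check k$ based on $(\omega^\ell,c_\ell)_{\ell\le L}$,*
$$\sup_{k^*\in\mathcal U_{ad}}\operatorname{Prob}_{k^*}\Big(|\check k-k^*|\ge c\min\Big\{1,\frac{\sigma n^{d/2}}{\sqrt L}\Big\}\Big)\ge\frac14.$$

*Proof.* We use Le Cam's two-point method [18]. Let $k^0$ be the center of $\mathcal U_{ad}$, let $h=(1,-1,0,\dots,0)$, and let $0<t\le(k_{\max}-k_{\min})/4$. By (3.1) and continuity, there is $s\in[-1,1]$ such that
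$$k^1=k^0+t(h+s\mathbf 1)\in\mathcal U_{ad}$$
satisfies $\mathbb EK_n(k^1)=\mathbb EK_n(k^0)$. Moreover, $t\le|k^1-k^0|\le Ct$.

By (4.2), the Kullback–Leibler divergence between the two laws of the observations is
$$\frac L{2\sigma^2}\,\mathbb E\big(K_n(k^1)-K_n(k^0)\big)^2=\frac L{2\sigma^2n^d}\,\mathbb E\big(Y_n(k^1)-Y_n(k^0)\big)^2\le\frac{CLt^2}{\sigma^2n^d}.$$
Take $t=2c\min\{1,\sigma n^{d/2}L^{-1/2}\}$, with $c$ so small that $t$ is in the allowed range and the divergence is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. The events $\{|\check k-k^j|<t/2\}$, $j=0,1$, are disjoint, so
$$\sum_{j=0}^1\operatorname{Prob}_{k^j}\big(|\check k-k^j|\ge t/2\big)\ge\tfrac12.$$
This proves the theorem. □

## 8. Conclusions

For random composites satisfying (A1)–(A3), with known interfaces and known bounds on the permeabilities, classical tests on large specimens identify all $q$ phases with probability close to one. The exact number of specimens required is $q+1$ for a given interior vector of permeabilities and $2q$ for all vectors simultaneously. One combination of the unknowns is visible at order one, and the other $q-1$ are visible at order $n^{-d/2}$. Thus, for a fixed accuracy of the flux per unit area, enlarging the specimens towards a representative volume makes the components harder to identify, in proportion to the square root of the volume.

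The constants and the threshold $n_0$ come from compactness arguments and are not explicit. They depend on $q$, on the bounds, on the law of the medium and on the confidence level. The error estimate concerns global minimizers of $(\mathbb P)$ and does not exclude other local minima. We have not treated systematic errors in the interfaces, or repeated experiments with different boundary segments on a single specimen.

## Appendix A. Proof of Lemma 3.2

We use the compactness method of Avellaneda and Lin [5]; stronger interior estimates for random media are proved in [3, 4]. The boundary is treated by reflection.

**Step 1: a deterministic estimate.** There is $C_0$, depending only on $d,\alpha,\alpha'$, with the following property. For every $\vartheta\in(0,1/4)$ there is $\eta>0$ such that
$$(|\nabla u|^2)_{B_{\vartheta R}}\le C_0(|\nabla u|^2)_{B_R} \tag{A.1}$$
whenever $\operatorname{div}(a\nabla u)=0$ in a ball $B_R$ and the defect $D$ of some family of disjoint cubes of side at most $\eta R$ satisfies $(D)_{B_R}\le\eta$. Here $a$ is any coefficient, and $A$ any constant symmetric matrix, with ellipticity bounds $\alpha,\alpha'$.

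To prove this, fix $\vartheta$, rescale to $R=1$, and consider any sequence of such data with $\eta\to0$, $(u)_{B_1}=0$ and $(|\nabla u|^2)_{B_1}=1$. Along a subsequence, $A\to\bar A$, $u\to\bar u$ weakly in $H^1$ and strongly in $L^2$, and $a\nabla u\rightharpoonup\xi$ in $L^2$.

The fields $\psi_j$ are gradients and the fields $g_j$ are divergence free. They are bounded in $L^2(B_1)$ and converge weakly to $e_j$ and $\bar Ae_j$, because their means on the shrinking cubes are $e_j$ and $Ae_j$. By the div–curl lemma of Murat and Tartar,
$$a\nabla u\cdot\psi_j\to\xi\cdot e_j,\qquad g_j\cdot\nabla u\to\bar Ae_j\cdot\nabla\bar u$$
in distributions. The difference of the left-hand sides tends to zero in $L^1$. Hence $\xi=\bar A\nabla\bar u$, so $\bar u$ solves an elliptic equation with constant coefficients and $|\nabla\bar u|\le C$ in $B_{1/2}$. Caccioppoli's inequality gives
$$\limsup\,(|\nabla u|^2)_{B_\vartheta}\le C\vartheta^{-2}\big(|\bar u-\bar u(0)|^2\big)_{B_{2\vartheta}}\le C_1,$$
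with $C_1$ independent of $\vartheta$. So there is no sequence of counterexamples to (A.1) with $C_0=C_1+1$.

**Step 2: smallness of the defect.** We may assume that $\varepsilon<1$ and that $n$ is large. Put $\varepsilon'=\varepsilon/(d+1)$ and $r=\lceil n^{\varepsilon'}\rceil$. Fix $\vartheta$ with $C_0\le\vartheta^{-\varepsilon'}$, and let $\eta$ be given by Step 1.

Use the tiles $\mathcal T_{n,m}$. If $Q\subset\Omega_n$ is a cube of side $r\ge m$ with integer vertices, then
$$(D)_Q\le(m/r)^d\sum_{T\cap Q\ne\emptyset}(D)_T+C(1/m+m/r).$$
The sum contains at most $C(r/m)^d$ independent bounded terms. Let $\eta'>0$. By (3.5), we can fix $m$ so that the expectation of the right-hand side is at most $\eta'/2$ for large $n$. Hoeffding's inequality and a union bound show that
$$(D)_Q\le\eta'\qquad\text{for all these cubes }Q \tag{A.2}$$
outside an event of probability at most $n^d\exp(-cr^d)$. This is $O(n^{-p})$ for every $p$, uniformly in $k\in U$.

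**Step 3: reflection and iteration.** Extend $a$ and the tiles to $\mathbb R^d$ by repeated reflection in the faces of $\Omega_n$. Extend $u-x_1$ oddly across the planes $x_1\in n\mathbb Z$, and evenly across the planes $x_j\in n\mathbb Z$, $j\ge2$. Then $\operatorname{div}(a\nabla u)=0$ in $\mathbb R^d$, and $(|\nabla u|^2)_{B_n}\le C$ for every ball of radius $n$.

Since $A$ is diagonal, the defect of the reflected tiles is the even extension of $D$. The cube $\Omega_n$ can be covered, up to a null set and with overlap at most $2^d$, by cubes appearing in (A.2). Therefore (A.2) implies $(D)_{B_R}\le C_d\eta'$ for every ball of radius $R\ge r$. Choose $\eta'=\eta/C_d$. For large $n$ we also have $m\le\eta r$, so (A.1) holds in all these balls.

Consider balls centered at the center of $Q_z$, and let $j$ be the largest integer with $R=\vartheta^jn\ge r$. Iteration of (A.1) gives
$$(|\nabla u|^2)_{B_R}\le C\vartheta^{-j\varepsilon'}\le Cn^{\varepsilon'}.$$
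Since $Q_z\subset B_R$ and $R\le r/\vartheta$, we obtain
$$\int_{Q_z}|\nabla u|^2\le Cr^dn^{\varepsilon'}\le Cn^\varepsilon$$
for all $z$ on the event (A.2). □
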